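# Direct Weight Optimization in High Dimension: Efficient Approximation up to Smoothness Three, Conditional Hardness Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct weight optimization estimates a function value by a weighted sum of observed outputs, with weights that minimize the worst-case mean square error over a function class. The criterion is convex, but it contains a supremum over an infinite-dimensional set. We ask when its minimum can be approached, for arbitrary fixed regressors, in time polynomial in both the number $N$ of observations and the dimension $n$. The classes considered are Hölder classes of fixed rational order $s$, with derivatives measured in the Euclidean operator norm.

For $2<s\le 3$, a semidefinite program comes within a factor $C_s\min\{n^{s-2},\log^{2s}(2N)\}$ of the min-max risk. For $s>3$, no polynomial-time estimator, linear or not, comes within a polylogarithmic factor for all regressors, provided that either the planted clique conjecture or the randomized exponential time hypothesis holds. Under the first assumption the loss is at least $n^{1/2-\epsilon}$.

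The algorithm rests on an unconditional result of independent interest. For every $s>2$, the best constant in Whitney's extension theorem, over all finite subsets of $\mathbb R^n$, is of exact order $n^{(s-2)/2}$.

## 1 Introduction

A non-linear predictor often depends on many variables, and the observed regressors are seldom evenly spread. Estimators that are tuned to the regressors actually observed are therefore attractive. *Direct weight optimization* (DWO), proposed by Roll et al. (2004) and related to Sacks and Ylvisaker (1978), does this tuning by minimizing the worst-case mean square error (MSE) of a linear estimator.

The DWO problem is always convex. However, Roll et al. (2004) single out the evaluation of the worst case as the obstacle to solving it, and they minimize an upper bound instead. It is natural to ask whether this obstacle is technical or fundamental. For Hölder classes of order $s$ in the Euclidean operator norm, we obtain the following answers:

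- Whitney's compatibility conditions describe the class up to a factor of exact order $n^{(s-2)/2}$ when $s>2$. On a set of $N$ points the factor is also $O(\log^s N)$, whatever the dimension (Theorem 1).
- For $s\le3$, weights within a polylogarithmic factor of the min-max risk can be computed in polynomial time for all fixed regressors (Theorem 2).
- For $s>3$, a nearly min-max estimator can be used to compare the norms of two polynomials of degree at least three (Theorem 3). Under either of two standard complexity assumptions, a polylogarithmic factor is then out of reach for every polynomial-time estimator (Theorem 4).

The statistical theory of min-max linear estimation is given by Donoho (1994). General algorithms, such as those of Juditsky and Nemirovski (2020), presuppose a tractable description of the class. Imbens and Wager (2019) obtain one by gridding, which is limited to small $n$. For Lipschitz gradients an exact finite description is known in every dimension, see Wells (1973), Le Gruyer (2009) and Herbert-Voss et al. (2017).

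For higher smoothness, Fefferman and Klartag (2009) compute interpolation norms efficiently when $n$ is fixed, with constants that grow rapidly with $n$ (see also Carruth et al., 2022). Chang (2017) proved a bound of order $n^{5m/2}$ in Whitney's theorem for $C^m$, using a linear operator and coordinatewise norms. We know of no earlier determination of the exact order for any $s>2$. Computational barriers to min-max estimation are familiar under sparsity, see e.g. Berthet and Rigollet (2013) and Zhang et al. (2014). Here the class is convex and only one number is estimated.

Sections 2 and 3 set up the problem. The extension theorem is proved in Section 4 and turned into an algorithm in Section 5. Section 6 contains the hardness results.

## 2 Data and Function Classes

The data are

$$y(t)=f_0(\varphi(t))+e(t),\qquad t=1,\dots,N \tag{1}$$

where the regressors $\varphi(t)\in\mathbb R^n$ are deterministic. The $e(t)$ are uncorrelated, with mean zero and known variance $\sigma^2>0$. We wish to estimate $f_0(\varphi^*)$ at a given target $\varphi^*$.

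Write $s=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$. Let $|\cdot|$ be the Euclidean norm. A symmetric multilinear form has norm $\|S\|=\max_{|v|=1}|S[v,\dots,v]|$. The maximum is the same if different unit vectors are allowed (Banach, 1938). For $f\in C^r(\mathbb R^n)$ put

$$\|f\|_s=\sup_{z\ne z'}\frac{\|D^rf(z)-D^rf(z')\|}{|z-z'|^\alpha},\qquad \mathcal F_s=\{f:\|f\|_s\le1\} \tag{2}$$

The class $\mathcal F_2(Q)$ of Roll et al. (2004) is the case $s=2$ after a linear change of regressors. If $P$ is the Taylor polynomial of $f$ of degree $r$ at $x$, then

$$\|D^j(f-P)(z)\|\le\|f\|_s\,|z-x|^{s-j},\qquad 0\le j\le r \tag{3}$$

Throughout, $c$ and $C$ are positive constants that *depend only on $s$* and may change from line to line. We also write

$$\gamma_j=n^{\max\{j-2,0\}/2}$$

and note that $\gamma_i\gamma_j\le\gamma_{i+j}$.

## 3 The Problem Formulation

The estimator $\sum_t w_ty(t)$ has worst-case bias and worst-case MSE

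$$\beta(w)=\sup_{f\in\mathcal F_s}\Big|\sum_{t=1}^Nw_tf(\varphi(t))-f(\varphi^*)\Big|,\qquad W(w)=\beta(w)^2+\sigma^2|w|^2 \tag{4}$$

A constant term is of no use, since the class is symmetric. Our benchmark is $W^*=\inf_wW(w)$.

### 3.1 Is this the right benchmark?

For Gaussian noise, no estimator of any kind has a worst-case MSE below $W^*/1.25$ (Donoho, 1994). We shall need the following part of that theory:

$$W^*\le\omega^2,\qquad \omega=\sup\Big\{f(\varphi^*):f\in\mathcal F_s,\ \sum_tf(\varphi(t))^2\le\sigma^2\Big\} \tag{5}$$

To see this, let $Af$ be the vector of values $f(\varphi(t))$. On pairs $(f,v)$ with $v=Af$, the functional $f(\varphi^*)$ is bounded by $\omega\max\{\|f\|_s,|v|/\sigma\}$. Its Hahn–Banach extension to all pairs gives a $w$ with $\beta(w)+\sigma|w|\le\omega$.

### 3.2 What is an efficient estimator?

An *instance* consists of rational $\varphi^*,\varphi(1),\dots,\varphi(N)$ and $\sigma$, written in binary. A *polynomial-time estimator* is a randomized algorithm that receives an instance and may read digits of the outputs. It must stop in time polynomial in the lengths of the instance and of the integer parts of the outputs. The order $s$ is fixed and rational, whereas $n$ and $N$ are part of the input.

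The estimator $\hat f$ has *ratio* $\kappa$ on an instance if, for i.i.d. Gaussian noise,

$$\sup_{f_0\in\mathcal F_s}E\big(\hat f-f_0(\varphi^*)\big)^2\le\kappa W^* \tag{6}$$

### 3.3 Why not expand at the target?

For $s=2$, Roll et al. (2004) replace $\beta(w)$ by $\frac12\sum_t|w_t||\varphi(t)-\varphi^*|^2$, for weights that reproduce affine functions. This bound can be arbitrarily loose. Take $n=1$, $\varphi^*=0$ and the regressors $1$ and $1+\epsilon$. The weights must be $1+1/\epsilon$ and $-1/\epsilon$, so the bound exceeds $1/\epsilon$, while $\beta(w)=(1+\epsilon)/2$.

The expansion ignores that nearby regressors have similar remainders. We shall therefore attach a Taylor polynomial to every regressor.

## 4 Which Taylor Polynomials Come from a Smooth Function?

Let $X\subset\mathbb R^n$ be finite and non-empty. A *field* assigns to each $x\in X$ a polynomial $P_x$ of degree at most $r$. It is *compatible* if

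$$\|D^j(P_x-P_{x'})(x)\|\le|x-x'|^{s-j},\qquad x,x'\in X,\quad 0\le j\le r \tag{7}$$

By (3), the Taylor polynomials of any $f\in\mathcal F_s$ are compatible. Whitney (1934) proved the converse up to a factor that depends on $n$. We say that $F$ *extends* the field if $P_x$ is its Taylor polynomial at each $x\in X$.

**Theorem 1.** *Let $s>2$. Every compatible field on a finite set $X\subset\mathbb R^n$ has an extension $F$ with*

$$\|F\|_s\le C\min\big\{n^{(s-2)/2},\ \log^s(2|X|)\big\} \tag{8}$$

*Conversely, for every $n\ge r+1$ there is a compatible field on a finite subset of $\mathbb R^n$ all of whose extensions satisfy $\|F\|_s\ge c\,n^{(s-2)/2}$.*

Remark 1. For $s\le2$ there is always an extension with $\|F\|_s\le C$. See McShane (1934) for $s\le1$, Azagra and Mudarra (2021) for $1<s<2$, and Wells (1973) and Le Gruyer (2009) for $s=2$.

The proof occupies the rest of this section. Expanding $P_x-P_{x'}$ at $x$ and using (7) gives, for all $z$,

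$$\|D^j(P_x-P_{x'})(z)\|\le C\big(|z-x|+|z-x'|\big)^{s-j},\qquad 0\le j\le r \tag{9}$$

The derivatives of order above $r$ vanish. Let $d(z)$ be the distance from $z$ to $X$.

### 4.1 A sufficient condition

**Lemma 1.** *Let $F$ be smooth outside $X$, and let $K,q\ge1$. Suppose that, whenever $x$ is a point of $X$ nearest to $z\notin X$,*

$$\|D^j(F-P_x)(z)\|\le Kd(z)^{s-j}\quad(j\le r),\qquad \|D^{r+1}F(z)\|\le Kq\,d(z)^{\alpha-1}$$

*Then $F$, with $F(x)=P_x(x)$ on $X$, extends the field, and $\|F\|_s\le CKq^\alpha$.*

Proof. The first bound shows that $F\in C^r$ and that it has the right Taylor polynomials. Let $\Theta=\|D^rF(z)-D^rF(z')\|$. Passing through points of $X$ nearest to $z$ and $z'$, and using (7), we get

$$\Theta\le CK\big(d(z)+|z-z'|\big)^\alpha$$

This suffices if $|z-z'|\ge d(z)/2$. Otherwise $d$ is comparable to $d(z)$ on the segment from $z$ to $z'$, and we can also integrate $D^{r+1}F$ along it. The two estimates together give

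$$\Theta\le CKd(z)^\alpha\min\{1,\ q|z-z'|/d(z)\}\le CKq^\alpha|z-z'|^\alpha\qquad\square$$

### 4.2 A bound that ignores the dimension

Logarithmic bounds for Lipschitz extension from finite sets go back to Johnson et al. (1986). For fields we use the weights of Shepard (1968) with a large exponent. Put $q=s+\log|X|$ and

$$F(z)=\sum_{x\in X}\lambda_x(z)P_x(z),\qquad \lambda_x(z)=\frac{|z-x|^{-q}}{\sum_{x'\in X}|z-x'|^{-q}}$$

For $j\le r+1$, the $j$th derivative of $|z-x|^{-q}$ has norm at most $C(q/d(z))^j|z-x|^{-q}$. The quotient rule then gives $\|D^j\lambda_x\|\le C(q/d)^j\lambda_x$. By Jensen's inequality,

$$\sum_x\lambda_x|z-x|^s\le\Big(\sum_x\lambda_x|z-x|^q\Big)^{s/q}\le\big(|X|\,d^q\big)^{s/q}\le Cd^s$$

Let $x_0\in X$ be nearest to $z$. Leibniz' rule and (9) give

$$\|D^j(F-P_{x_0})(z)\|\le C(q/d)^j\sum_x\lambda_x|z-x|^s\le Cq^jd^{s-j}$$

Lemma 1 with $K=Cq^r$ yields $\|F\|_s\le Cq^s$, which is the second bound in (8).

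### 4.3 Two derivatives at no cost

The main step towards the first bound is to join the polynomials with two derivatives under control, without any dependence on $n$ or $|X|$. Let $\rho_x(z)=(1+|z-x|^2)^{1/2}$.

**Lemma 2.** *Let $s>2$. For every compatible field there is a function $u$ with locally Lipschitz gradient such that, for all $x\in X$ and almost all $z$,*

$$\|D^j(u-P_x)(z)\|\le C\rho_x(z)^s,\qquad j=0,1,2 \tag{10}$$

Remark 2. The regularization of Lasry and Lions (1986) produces a Hessian that is bounded. Here the Hessian must instead stay close to those of the $P_x$, which can be arbitrarily large and vary over $X$. We take $u$ to be the value of a martingale control problem, in the spirit of the extremal functions of Burkholder (1991). A running cost cancels the drift of the polynomials.

Proof. Write $\Delta_hp(z)=\frac12\big(p(z+h)+p(z-h)\big)-p(z)$. All increments $h,k$ below have length at most one.

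*Payoff and running cost.* For a large constant $A=A(s)$ define

$$G(z)=\max_{x'\in X}\big\{P_{x'}(z)-A\rho_{x'}(z)^s\big\}$$

$$H(z,h)=\min_{x'\in X}\big\{\Delta_hP_{x'}(z)+A|h|^2\rho_{x'}(z)^{s-2}\big\}$$

Note that $H(z,0)=0$. Fix any $x\in X$. If $x'$ attains the maximum at $z$, then (9) gives

$$A(\rho_{x'}^s-\rho_x^s)\le C(\rho_{x'}+\rho_x)^s$$

with $C$ independent of $A$. If $x'$ attains the minimum and $h\ne0$, the same inequality holds with the exponent $s-2>0$. We choose $A$ so large that both inequalities force $\rho_{x'}(z)\le2\rho_x(z)$.

Put $G_x=G-P_x$ and $H_x(\cdot,h)=H(\cdot,h)-\Delta_hP_x$. Then

$$|G_x|\le C\rho_x^s,\qquad |H_x(\cdot,h)|\le C|h|^2\rho_x^{s-2} \tag{11a}$$

$$\Delta_kG_x\ge-C|k|^2\rho_x^s,\qquad \Delta_kH_x(\cdot,h)\le C|k|^2|h|^2\rho_x^{s-2} \tag{11b}$$

Here (11a) follows directly from (9). For (11b), use the optimizer $x'$ at $z$ as a competitor at $z\pm k$. This gives

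$$\Delta_kG_x(z)\ge\Delta_k\big(P_{x'}-P_x-A\rho_{x'}^s\big)(z)$$

$$\Delta_kH_x(\cdot,h)(z)\le\Delta_k\big(\Delta_h(P_{x'}-P_x)+A|h|^2\rho_{x'}^{s-2}\big)(z)$$

Now apply (9) to the second and fourth derivatives of $P_{x'}-P_x$, and use $\|D^2\rho_{x'}^p\|\le C\rho_{x'}^p$ for $p=s$ and $p=s-2$.

*The control problem.* A *strategy* is a finite martingale $M_i=\sum_{l\le i}\varepsilon_lh_l$, $0\le i\le m$. The $\varepsilon_l$ are independent fair signs, and $h_l$ is a function of $\varepsilon_1,\dots,\varepsilon_{l-1}$ with $|h_l|\le1$. Let $V=1+\sum_l|h_l|^2$. With a constant $B$ chosen below, define

$$J(z,M)=E\Big[G(z+M_m)-\sum_{i=1}^mH(z+M_{i-1},h_i)-BV^{s/2}\Big],\qquad u(z)=\sup_MJ(z,M) \tag{12}$$

The function $u$ does not depend on $x$. Conditioning on one step at a time shows that

$$EP_x(z+M_m)-\sum_iE\,\Delta_{h_i}P_x(z+M_{i-1})=P_x(z)$$

Hence, for every $x\in X$,

$$J(z,M)-P_x(z)=E\Big[G_x(z+M_m)-\sum_iH_x(z+M_{i-1},h_i)\Big]-B\,EV^{s/2} \tag{13}$$

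*Size of $u-P_x$.* Let $\rho=\rho_x(z)$ and $M^*=\max_i|M_i|$. The Burkholder and Doob inequalities for Hilbert space valued martingales give $E(M^*)^s\le C\,EV^{s/2}$, with a constant independent of $n$ (Burkholder, 1991). Since $\rho_x(z+M_i)\le\rho+M^*$, Young's inequality yields

$$E\Big[\rho_x(z+M_m)^s+\sum_i|h_i|^2\rho_x(z+M_{i-1})^{s-2}\Big]\le C\big(\rho^s+EV^{s/2}\big) \tag{14}$$

By (11a), the first expectation in (13) is therefore at most $C_1(\rho^s+EV^{s/2})$ in absolute value, where $C_1=C_1(s)$. Choose $B=C_1+1$. Then

$$J(z,M)-P_x(z)\le C_1\rho^s-EV^{s/2}$$

The strategy with $m=0$ gives $J-P_x\ge-C\rho^s$. It follows that $|u-P_x|\le C\rho^s$, and that

$$J(z,M)\ge u(z)-1\quad\Longrightarrow\quad EV^{s/2}\le C\rho^s \tag{15}$$

*Second differences from below.* Take a strategy that is $\epsilon$-optimal at $z$, and use it also at $z\pm k$. By (13), (11b), (14) and (15),

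$$\Delta_k(u-P_x)(z)\ge-C|k|^2\rho^s-\epsilon$$

*Second differences from above.* Take strategies $M^\pm$ that are $\epsilon$-optimal at $z\pm k$, padded with zero steps to equal length. From $z$, first take the step $\varepsilon_1k$ and then follow $M^+$ or $M^-$ according to the sign. This replaces $V^\pm$ by $V^\pm+|k|^2$, and

$$(V^\pm+|k|^2)^{s/2}\le(1+C|k|^2)(V^\pm)^{s/2}$$

By (15) at $z\pm k$,

$$u(z)\ge\tfrac12\big(u(z+k)+u(z-k)\big)-H(z,k)-C|k|^2\rho^s-\epsilon$$

Since $H(z,k)=\Delta_kP_x(z)+H_x(z,k)$, (11a) gives $\Delta_k(u-P_x)(z)\le C|k|^2\rho^s+\epsilon$.

*Conclusion.* Let $\epsilon\to0$. On the unit ball around any $z_0$, both functions $\pm(u-P_x)+C\rho_x(z_0)^s|z|^2$ are bounded and midpoint convex, hence convex. So $u-P_x$ has a Lipschitz gradient there, and (10) holds for $j=2$. The case $j=1$ follows from the cases $j=0$ and $j=2$ by Taylor's formula along segments. □

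### 4.4 The remaining derivatives

Each further derivative will cost a factor $\sqrt n$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Choose $a_1,\dots,a_{r+1}$ with $\sum_la_l=1$ and $\sum_la_ll^j=0$ for $1\le j\le r$, and put

$$U(z)=\sum_{l=1}^{r+1}a_l\,Eu\big(z+l\xi/\sqrt n\big)$$

This operation leaves polynomials of degree at most $r$ unchanged, so it maps $u-P_x$ to $U-P_x$. For a unit vector $v$ and $j\ge2$, Gaussian integration by parts gives

$$\partial_v^j\,E\phi(z+\tau\xi)=\tau^{2-j}E\big[\partial_v^2\phi(z+\tau\xi)\,\mathrm{He}_{j-2}(v^T\xi)\big] \tag{16}$$

where $\mathrm{He}_i$ is the $i$th Hermite polynomial. The moments of $|\xi|/\sqrt n$ are bounded uniformly in $n$. Hence (10), (16) and the Cauchy–Schwarz inequality give $\|D^j(U-P_x)\|\le C\gamma_j\rho_x^s$ for $j\le r+1$.

For any $\delta>0$, the polynomials $\delta^{-s}P_x(\delta\,\cdot)$ form a compatible field on $X/\delta$. Taking $\delta=2^k$, $k\in\mathbb Z$, and scaling back, we obtain smooth functions $U_k$ with

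$$\|D^j(U_k-P_x)(z)\|\le C\gamma_j2^{k(s-j)}\qquad\text{if }|z-x|\le6\cdot2^k \tag{17}$$

To join the scales we need cut-off functions. By Lasry and Lions (1986), there is a 1-Lipschitz function within uniform distance 1 of $\min\{d,10\}$ whose gradient is Lipschitz with an absolute constant. Average it over the shift $\xi/\sqrt n$ to get $\hat d$. Then $|\hat d-\min\{d,10\}|\le2$, and $\|D^j\hat d\|\le C\gamma_j$ for $1\le j\le r+1$ by (16).

Compose $\hat d$ with a fixed smooth function that equals 1 below 3 and 0 above 4. Doing this at each scale gives functions $\chi_k$ with

$$\chi_k=1\ \text{ if }d\le2^k,\qquad \chi_k=0\ \text{ if }d\ge6\cdot2^k,\qquad \|D^j\chi_k\|\le C\gamma_j2^{-kj}$$

Outside $X$, set

$$F=\sum_{k\in\mathbb Z}(\chi_k-\chi_{k-1})U_k$$

The factors $\chi_k-\chi_{k-1}$ sum to one, and each is supported in $\{2^{k-1}\le d\le6\cdot2^k\}$. At most four terms thus matter at any point. If $x\in X$ is nearest to $z$, then (17) and Leibniz' rule give

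$$\|D^j(F-P_x)(z)\|\le C\gamma_jd(z)^{s-j},\qquad j\le r+1$$

Since $r\ge2$, Lemma 1 applies with $K=C\gamma_r$ and $q=\sqrt n$. It gives $\|F\|_s\le Cn^{(s-2)/2}$, and (8) is proved.

### 4.5 The power of $n$ cannot be improved

We use symmetrization, an idea found in the infinite-dimensional counterexamples of Wells (1973) and Nemirovskii and Semenov (1973). Let $m=r+1$ and $\nu=\lfloor n/m\rfloor$. Define $a,a'\in\mathbb R^m$ by

$$a_i=\cos\frac{2i\pi}m,\qquad a_i'=\cos\frac{(2i+1)\pi}m$$

Their power sums of degrees $1,\dots,r$ agree. Every symmetric polynomial of degree at most $r$ therefore takes the same value at $a$ and $a'$.

Let $z_k\in\mathbb R^n$ consist of $k$ blocks $a'$, then $\nu-k$ blocks $a$, then zeros. Let $X_0$ and $X_1$ be the sets of all coordinate permutations of $z_0$ and $z_\nu$. Each point of $X_0$ has $\nu$ coordinates equal to 1, while no coordinate in $X_1$ exceeds $\cos(\pi/m)$. The two sets are thus at distance at least $D=(1-\cos(\pi/m))\sqrt\nu$. The field of constants, $0$ on $X_0$ and $D^s$ on $X_1$, is compatible.

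Let $F$ extend this field. Averaging over permutations does not increase $\|F\|_s$, so we may take $F$ symmetric. As a function of a single block, with the others fixed, $F$ has a symmetric Taylor polynomial at the origin. By (3),

$$|F(z_{k+1})-F(z_k)|\le2m^{s/2}\|F\|_s$$

Summing over $k$ gives $D^s\le2\nu m^{s/2}\|F\|_s$, that is, $\|F\|_s\ge cn^{(s-2)/2}$. This completes the proof of Theorem 1. □

## 5 Minimizing a Nearly Tight Upper Bound

Let $X$ be the set of distinct points among $\varphi^*,\varphi(1),\dots,\varphi(N)$. For a field $P$ on $X$, put

$$\ell_w(P)=\sum_tw_tP_{\varphi(t)}(\varphi(t))-P_{\varphi^*}(\varphi^*)$$

Arrange a derivative of order $j\ge1$ as an $n\times n^{j-1}$ matrix, and one of order zero as a scalar. For each $x\ne x'$ in $X$ and $0\le j\le r$, introduce a matrix variable $\Lambda_{xx'j}$ of the corresponding size. With $\|\cdot\|_*$ denoting the nuclear norm, consider

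$$\begin{aligned}\min_{w,\Lambda}\quad&\Big(\sum_{x,x',j}\gamma_j|x-x'|^{s-j}\|\Lambda_{xx'j}\|_*\Big)^2+\sigma^2|w|^2\\ \text{subj. to}\quad&\ell_w(P)=\sum_{x,x',j}\big\langle\Lambda_{xx'j},\,D^j(P_x-P_{x'})(x)\big\rangle\quad\text{for all fields }P\end{aligned} \tag{18}$$

The constraint consists of $O(Nn^r)$ linear equations. Hence (18) can be written as a semidefinite program of polynomial size.

**Theorem 2.** *Let $s>0$ be rational. Put $\Gamma=1$ if $s\le2$, and $\Gamma=\min\{n^{(s-2)/2},\log^s(2N)\}$ if $s>2$. For every instance with $W^*<\infty$, one can compute in polynomial time weights $w$ and a number $\bar W$ such that*

$$W(w)\le\bar W\le C\gamma_r^2\Gamma^2\,W^* \tag{19}$$

Remark 3. For $s\le3$ we have $\gamma_r=1$. For a Lipschitz Hessian, for example, the ratio is at most $C\min\{n,\log^6(2N)\}$. For $s>3$ there is an extra factor $n^{r-2}$. It comes from the usual replacement of a tensor norm by a matrix norm, cf. He et al. (2010).

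Proof. Let $\|\cdot\|_{\rm sp}$ be the spectral norm. A symmetric $j$-linear form satisfies

$$\|S\|\le\|S\|_{\rm sp}\le\gamma_j\|S\| \tag{20}$$

For $j\le2$ these are equalities. For larger $j$, fix a unit vector in the first argument and coordinate vectors in the next $j-2$. This leaves $n^{j-2}$ vectors, each of length at most $\|S\|$, which gives the upper bound. The lower bound is immediate.

Let $(w,\Lambda)$ be feasible, and insert the Taylor polynomials of any $f\in\mathcal F_s$ in the constraint. By (7) and (20), the sum in parentheses in (18) is at least $\beta(w)$. So the objective is at least $W(w)$.

Conversely, fix $w$. By duality of norms, the least value of that sum over feasible $\Lambda$ equals the supremum of $\ell_w(P)$ over fields with

$$\|D^j(P_x-P_{x'})(x)\|_{\rm sp}\le\gamma_j|x-x'|^{s-j}$$

For such a field, $P/\gamma_r$ is compatible. By Theorem 1 and Remark 1, $P$ has an extension with $\|F\|_s\le C\gamma_r\Gamma$. The supremum is therefore at most $C\gamma_r\Gamma\beta(w)$, and the optimal value of (18) is at most $C\gamma_r^2\Gamma^2W^*$.

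It remains to check the running time. The feasible set is a rational affine subspace, and Gaussian elimination gives a parametrization of polynomial bit length. The square root of the objective is a norm of $(w,\Lambda)$. It can be evaluated to any precision in polynomial time, and it is within a factor $2^{\rm poly}$ of the Euclidean norm.

Constant fields force $\sum_tw_t=1$, so the optimal value is at least $\sigma^2/N$. The ellipsoid method (Grötschel et al., 1988) thus finds, in polynomial time, a feasible point whose objective is within a factor two of the optimum. Let $\bar W$ be a rational upper estimate of this objective, correct within a factor two. □

## 6 Smoothness Above Three

For $s>3$, the conditions (7) involve tensors of order three or more. We now show that every nearly min-max estimator has to deal with their norms, however it is constructed. By a *form* we mean a homogeneous polynomial $T$, with norm $\|T\|=\max_{|a|=1}|T(a)|$.

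### 6.1 Regressors on the graph of a form

**Theorem 3.** *Let $s>3$ be rational. Suppose that a polynomial-time estimator has ratio $\kappa(n)$ on all instances with $N\le2n^{r^2}$. Then there is a randomized polynomial-time algorithm that takes two rational forms $T_0,T_1$ of degree $r$ on $\mathbb R^{n-1}$ and returns an index, with the following property. If*

$$\|T_i\|\le1\quad\text{and}\quad\|T_{1-i}\|\ge R\ge2 \tag{21}$$

*then it returns $i$ with probability at least $1-C\kappa(n)/R^2-2^{-n}$.*

Remark 4. A non-linear estimator need not compute $W^*$, so it would not be enough to show that $W^*$ is hard to approximate. We construct data with two explanations, of which only one is smooth enough. The same construction for $r=2$ would only ask for the comparison of two eigenvalues.

Proof. *The instance.* Write points of $\mathbb R^n$ as $z=(a,b)$ with $a\in\mathbb R^{n-1}$. Put $T=T_0-T_1$. Let the integer $L\ge1$ bound the absolute values of the coefficients of $T_0$ and $T_1$. The symbol $\Pi$ will denote quantities of the form $(2nL)^C$. Let $\delta=(2nL)^{-C_0}$, where the integer $C_0=C_0(s)$ is chosen last.

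Let $\mathcal G(k,m)$ be the set of non-negative integer vectors in $\mathbb R^k$ with coordinate sum at most $m$. It has at most $(k+1)^m$ elements. For a polynomial $p$ of degree at most $m$, Newton's forward difference formula gives

$$\text{sum of the absolute coefficients of }p\ \le\ (2k+2)^m\max_{\mathcal G(k,m)}|p| \tag{22}$$

With $e_1$ the first coordinate vector, we use two groups of regressors:

$$\delta\,(a,T(a)),\qquad a\in\mathcal G(n-1,r^2) \tag{23a}$$

$$e_1+\delta z,\qquad z\in\mathcal G(n,r) \tag{23b}$$

Then $N\le2n^{r^2}$. The target is $\varphi^*=(0,\delta)$, and $\sigma=\delta^{r+1}$. For large $C_0$, the target and the points (23a) lie in $\{|z|\le1/4\}$. The points (23b) lie in $\{|z|\ge1\}$.

*The min-max risk is small.* Assume (21), so that $1\le R/2\le\|T\|\le\Pi$. Let $f\in\mathcal F_s$ satisfy $|f|\le\sigma$ at all regressors, and let $P_x$ denote its Taylor polynomial at $x$.

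By (3), the polynomial $\delta^{-r}P_{e_1}(e_1+\delta z)$ is bounded by $\Pi\delta^\alpha$ on $\mathcal G(n,r)$. Its $r$th derivative is $D^rf(e_1)$. So (22) gives $\|D^rf(e_1)\|\le1$ for large $C_0$, and then

$$\|D^rf(0)\|\le2 \tag{24}$$

Next let $p(z)=\delta^{-r}P_0(\delta z)$. The polynomial $p(a,T(a))$ has degree at most $r^2$, and by (3) it is bounded by $\Pi\delta^\alpha$ on $\mathcal G(n-1,r^2)$. By (22), its absolute coefficients sum to at most some $\eta=\Pi\delta^\alpha$.

Choose a unit vector $v$ such that $\tau=T(v)$ satisfies $|\tau|=\|T\|$. Write $p(tv,b)=\sum_{j+k\le r}c_{jk}t^jb^k$. Then every coefficient of the univariate polynomial

$$p(tv,T(tv))=\sum_{j+k\le r}c_{jk}\tau^k\,t^{j+rk}$$

is at most $\eta$ in absolute value. The exponent $rk$ arises only from $c_{0k}$, except that the exponent $r$ arises from both $c_{01}$ and $c_{r0}$. Hence

$$|c_{0k}|\le\eta\quad(k\ne1),\qquad |c_{r0}+\tau c_{01}|\le\eta$$

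By (24), $|c_{r0}|\le2/r!\le1$. Since $p(0,1)=\sum_kc_{0k}$, we obtain for large $C_0$

$$|f(\varphi^*)|\le\delta^r\Big(\frac1{\|T\|}+(r+1)\eta+\delta^\alpha\Big)\le\frac{2\delta^r}{\|T\|}$$

By (5),

$$W^*\le16\,\delta^{2r}/R^2 \tag{25}$$

*Two explanations of the same data.* Fix a smooth $\psi$ that equals 1 on $(-\infty,1/16]$ and 0 on $[1/4,\infty)$. For $k=0,1$ put

$$f_k(a,b)=c_1\,\psi(|z|^2)\,\big(T_k(a)+k\,\delta^{r-1}b\big) \tag{26}$$

If $\|T_k\|\le1$, all derivatives of $f_k$ of order at most $r+1$ are bounded by $Cc_1$. So $f_k\in\mathcal F_s$ in that case, for a suitable rational $c_1=c_1(s)>0$.

Both functions equal $c_1\delta^rT_0(a)$ at the points (23a), and both vanish at the points (23b). At the target, $f_k(\varphi^*)=kc_1\delta^r$.

The algorithm adds Gaussian noise to the common values and runs the estimator. The polynomially many digits that the estimator reads can be sampled with total variation error $2^{-n}$. The algorithm returns 1 if $\hat f>c_1\delta^r/2$, and 0 otherwise.

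Under (21), the data are distributed as if generated by $f_i\in\mathcal F_s$. By (6), (25) and Markov's inequality, the answer differs from $i$ with probability at most $64\kappa(n)/(c_1R)^2+2^{-n}$. □

### 6.2 Consequences

We use either of the following standard, unproved assumptions.

- *Planted clique conjecture.* Fix any $\eta\in(0,1/2)$. No randomized polynomial-time test distinguishes the random graph $G(m,1/2)$ from the same graph with a clique planted on $\lceil m^{1/2-\eta}\rceil$ random vertices, with both error probabilities at most $1/3$ for all large $m$.
- *Randomized exponential time hypothesis.* No bounded-error randomized algorithm decides satisfiability of 3-SAT formulas with $m$ clauses in time $2^{o(m)}$.

**Theorem 4.** *Let $s>3$ be rational, and consider the instances with $N\le2n^{r^2}$.*

*(a) Under the planted clique conjecture, no polynomial-time estimator has ratio $O(n^{(r-2)/2-\epsilon})$ on all of them, for any $\epsilon>0$.*

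*(b) Under the randomized exponential time hypothesis, no polynomial-time estimator has ratio $O\big(\exp((\log n)^{1/3})\big)$ on all of them.*

*In particular, either assumption excludes every ratio that is polylogarithmic in $nN$.*

Remark 5. In both proofs, $1/\delta$ and $1/\sigma$ are polynomial in $n$. The hardness does not rely on exponentially small noise.

Proof. (a) We may assume $\epsilon<1/2$. For a graph on $m=n-1$ vertices, let $g_{ij}=1$ if $ij$ is an edge and $g_{ij}=-1$ otherwise. Its parity form is

$$\sum_{i_1,\dots,i_r\ \text{distinct}}\ \Big(\prod_{k<l}g_{i_ki_l}\Big)\,a_{i_1}\cdots a_{i_r}$$

For $G(m,1/2)$, its norm is at most $C\sqrt m\,\log^{(3r-1)/2}m$ with probability $1-o(1)$. This was proved by Frieze and Kannan (2008) for $r=3$ and by Brubaker and Vempala (2009) in general. Divide the form by this bound, rounded up to an integer.

If the graph has a clique of size $k=\lceil m^{1/2-\eta}\rceil$, the undivided form takes a value at least $ck^{r/2}$ at the normalized indicator of the clique. With $\eta=\epsilon/(2r)$, the divided form then has norm at least $R$, where

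$$R^2=m^{(r-2)/2-\epsilon/2-o(1)}$$

An estimator with the stated ratio would thus give $\kappa(n)/R^2\to0$.

Given a graph, draw nine independent copies of $G(m,1/2)$. Run the algorithm of Theorem 3 once on each pair of the ten forms, in random order. Call the form that is not returned the winner. Declare a clique if the given graph wins all its nine comparisons.

With a planted clique this happens with probability $1-o(1)$. Without one, the ten graphs are exchangeable and at most one of them wins all its comparisons, so the probability is at most $1/10$. This contradicts the conjecture.

(b) We use the following result of Harrow and Montanaro (2013), see also Barak et al. (2012). Given a 3-SAT formula with at most $m$ clauses and an integer $l\le m$, one can construct a trilinear form on $\mathbb C^D$, where $D=\exp(l\sqrt m\,\mathrm{polylog}\,m)$, in time polynomial in $D$. Its maximum modulus over triples of unit vectors is at least $1/2$ if the formula is satisfiable, and at most $2^{-l}$ otherwise. These constants allow for rounding the entries to rational numbers.

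The real part is a cubic form on $\mathbb R^{6D}$, whose norm is $3^{-3/2}$ times that maximum. Multiplying by the $(r-3)$th power of a new variable gives a form of degree $r$ and changes the norm by a factor depending only on $r$. After rescaling, the norm is at most 1 for unsatisfiable formulas and at least $R=c2^l$ for satisfiable ones.

Take $l=\lceil m^{2/5}\rceil$. Then $\log n=m^{9/10+o(1)}$ and $\log\kappa(n)\le m^{3/10+o(1)}$. The error probability in Theorem 3 is therefore $o(1/m)$.

We now use self-reduction as in Selman (1979). Set one variable of the formula to each of its two values, compare the two resulting forms, and keep the winner. If exactly one restriction is satisfiable, it wins with probability $1-o(1/m)$. If both are, either will do. After at most $3m$ steps we have an assignment, which we check. This decides 3-SAT with bounded error in time $\exp(m^{9/10+o(1)})$, contrary to the hypothesis. □

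## 7 Conclusions

For Hölder classes in the Euclidean operator norm and fixed regressors, two conclusions can be drawn:

- Up to smoothness three, the supremum in the DWO criterion can be replaced by a semidefinite program at a polylogarithmic loss, in any dimension and for any placement of the regressors. The program also returns a valid MSE bound.
- Above smoothness three, convexity of the criterion does not make it tractable. Under either assumption of Section 6.2, no polynomial-time estimator has a polylogarithmic loss on all instances.

Both have the same source. By Theorem 1, the class is described up to logarithmic factors by norm bounds on derivatives of order at most $\lceil s\rceil-1$. These are vector and matrix norms exactly when $s\le3$.

Some questions remain. For $2<s\le3$ we have not determined whether a constant ratio is attainable in polynomial time. For $s>3$ and polynomial $N$, there is a gap between the conditional lower bound $n^{(r-2)/2-\epsilon}$ and the upper bound $n^{r-2}\,\mathrm{polylog}\,n$. Finally, the hard instances have clustered regressors, some of which obey a polynomial relation. Theorem 4 is a worst-case statement and says nothing about well-spread data.
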